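# When Does the Rank Posterior Find the Number of Factors? Dimension Thresholds for Gaussian Copula Input Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian copula factor models describe correlated simulation inputs through a few latent factors. Xie, Li and Zhang proved that the rank-likelihood posterior selects the true number of factors, assuming an expansion of the marginal likelihood whose penalty increases with model size and two bounds on maximized likelihoods. We remove these assumptions and study when the conclusion is true. The dimension $d$ is fixed, the marginals are continuous, and the true correlation matrix needs exactly $r\ge1$ factors, whether or not zero noise variances are allowed. Under their lower triangular prior, selection is consistent at every such matrix if $d\ge 2(r+3)^2$ and at most $d-2\sqrt{rd}$ factors are fitted. For their default hyperparameters, counterexamples show that neither restriction can be relaxed in order of magnitude. Under an unconstrained prior whose standardized loadings have a density bounded above and below, $d\ge 2r+2$ suffices, with any number of fitted factors up to $d$. This threshold is asymptotically sharp: for all large $d$, selection fails at some matrix with $r\le (d+\sqrt d)/2+2$.

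**Additional Key Words and Phrases:** multivariate input model, Gaussian copula, factor model, rank likelihood, model selection, learning coefficient

## 1 INTRODUCTION

A simulation study of a portfolio or a supply chain depends on how its inputs move together. When a few latent factors drive this dependence, the analyst would like to identify them and measure what each contributes to system risk. The first step is to learn from the data how many factors there are.

Xie, Li and Zhang [20] built a Bayesian framework for this task from the rank likelihood [11] and the Gaussian copula factor model [16]. Their Theorem 3.1 states that the posterior probability of the true number of factors tends to one. Besides a mild condition on the prior model probabilities, it rests on three assumptions. Assumption (A1) postulates an expansion of the marginal rank likelihood, of the type used in [6], whose coefficient of $\log m$ increases strictly with the number of factors. Here $m$ is the sample size. Assumptions (A2) and (A3) bound ratios of maximized rank likelihoods. These assumptions are not verified there for the rank likelihood, and the monotonicity in (A1) is what rules out overfitting.

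The theory of the rank likelihood has mainly concerned estimation. Posterior consistency for the correlation matrix is studied in [16], and local asymptotic normality is proved in [12]. Feldman and Gu [7] obtain consistency at prior-almost every parameter of a deep latent variable copula.

More is known for fully observed Gaussian data. Watanabe [19] identified the coefficient of $\log m$ as a geometric invariant, the learning coefficient. The work closest to ours is by Drton et al. [5]. For $k$ fitted factors with $\binom{d-k+1}{2}\ge d$ and a smooth positive prior on unconstrained loadings, they show that the learning coefficient at a *generic* $r$-factor covariance matrix is $\{d(k+2)+r(d-k+1)\}/4$. This increases with $k$. They also classify the exceptional matrices for $k=1$. Nguyen and Hirose [17] prove consistency of BIC, whose penalty is imposed rather than derived from a prior. Ohn and Kim [18] treat sparse high-dimensional Gaussian models with a specially designed prior.

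These results do not decide whether the posterior is consistent at *every* factor correlation matrix. The distinction matters in input modeling, where independent components and block patterns are natural but not generic. Nor do they cover the lower triangular prior of [20], although such priors are known to depend on the ordering of the variables [2, 14].

Our contributions, all for fixed dimension and continuous marginals, are the following.

- We reduce the marginal rank likelihood to the prior mass of a small neighborhood of the truth. For the priors below, with a rational tail index in the triangular case, this gives a necessary and sufficient condition for consistency.
- For the prior of [20], we prove consistency at every truth of order $r$ (defined in Section 2) when $d\ge2(r+3)^2$ and at most $d-2\sqrt{rd}$ factors are fitted. Assumptions (A1)–(A3) are not needed.
- We show that restrictions of this kind are unavoidable. With the default hyperparameters of [20], selection can fail when $d$ is about $r^2$. It can also fail for $r=2$ within the range of models that [20] permits.
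- For unconstrained priors with standardized loading density bounded above and below, we show that consistency at every truth holds up to $r=d/2+O(\sqrt d)$ and no further.

Section 2 sets up the problem, and Section 3 treats the marginal rank likelihood. Sections 4 and 5 study the two priors, and Section 6 concludes. All proofs are in the Appendix.

## 2 PROBLEM STATEMENT AND PROPOSED APPROACH

We observe $m$ independent $d$-vectors with unknown continuous marginals and a Gaussian copula with correlation matrix $C^c=(c_{ij})$. Let $R$ be the array of within-component ranks. Its probability $p(R\mid C)$ does not depend on the marginals, and is the rank likelihood used in [20].

The $k$-factor model $\mathcal M_k$ consists of the matrices

$$C(\Lambda)=\Lambda\Lambda^\top+\operatorname{diag}(\psi_1,\dots,\psi_d),\qquad \psi_j=1-|\lambda_j|^2>0,$$

where $\lambda_j\in\mathbb R^k$ is the $j$th row of the standardized loading matrix $\Lambda$. The models $k=1,\dots,k_{\max}$, with $k_{\max}\le d$, have fixed positive prior probabilities. With a prior $\pi_k$ on $\Lambda$, the marginal likelihood is $p(R\mid\mathcal M_k)=\int p(R\mid C(\Lambda))\,d\pi_k$.

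We say that $C^c$ has **order** $r\ge1$ if two conditions hold:

- **(O1)** $C^c\in\mathcal M_r$.
- **(O2)** There is no diagonal $\Psi\succeq0$ for which $C^c-\Psi$ is positive semidefinite of rank less than $r$.

Thus $r$ is the $k^0$ of [20]. We always take $r\le k_{\max}$, and call the posterior **consistent** if $p(\mathcal M_r\mid R)\to1$ in probability. The representation in (O1) need not be unique or generic.

For $C^c\ne I$, condition (O2) is already implied by (A1) and (A3). If it failed, $C^c$ would lie in the closure of a smaller model, whose maximized likelihood would be at least $p(R\mid C^c)$. Those assumptions would then make $p(R\mid\mathcal M_r)/p(R\mid C^c)$ grow exponentially, although this ratio has mean one.

We consider two priors. Write $\xi_j=\lambda_j/\sqrt{\psi_j}$ for the scaled rows.

**(T) The triangular prior of [20].** Let $n_j=\min(j,k)$, and set $\xi_{jh}=0$ for $h>n_j$. The other entries are independent, with density proportional to $(\beta_0+\xi^2)^{-(\alpha_0+1)/2}$, restricted to positive values when $h=j$. This is their normal–inverse-gamma prior with the variances integrated out. Here $\alpha_0,\beta_0>0$, and their default is $\alpha_0=\beta_0=1$.

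**(U) An unconstrained prior.** The density of $\Lambda$ on $\{|\lambda_j|<1\text{ for all }j\}$ lies between two positive constants. For example, take independent rows with $\xi_j\mid v_j\sim\mathcal N_k(0,v_jI)$ and $v_j\sim\text{Inverse-Gamma}(1,1/2)$. Then each $\lambda_j$ is uniform on the unit ball. This example follows the order-invariance principle of [14].

Let $\|\cdot\|$ denote the largest absolute entry. Our approach is to compare the random quantity $N_k=p(R\mid\mathcal M_k)/p(R\mid C^c)$ with the deterministic prior mass

$$V_k(\epsilon)=\pi_k(\mathcal S_k(\epsilon)),\qquad \mathcal S_k(\epsilon)=\{\Lambda:\ |\lambda_j|<1\ \forall j,\ \|C(\Lambda)-C^c\|\le\epsilon\}.$$

We write $D_k=dk-\binom k2$. Constants $c,K$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d$, $C^c$ and the prior, but not on $m$ or $\epsilon$. Bounds in $\epsilon$ are for small $\epsilon$. The notation $A_m\lesssim_pB_m$ means $A_m=O_p(B_m)$.

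## 3 ASYMPTOTICS OF THE MARGINAL RANK LIKELIHOOD

The rank likelihood is not a product over observations, so the expansions of [19] do not apply directly. We use a test based on Kendall's tau together with a prior mass bound, following the standard strategy of [8].

**Lemma 3.1.** *For any prior $\pi_k$ and any positive definite $C^c$,*

$$V_k(m^{-1/2})\ \lesssim_p\ N_k\ \lesssim_p\ \int e^{-m\|C(\Lambda)-C^c\|^2/30}\,d\pi_k. \tag{1}$$

*In particular, if $V_k(\epsilon)\lesssim\epsilon^{\nu}(\log1/\epsilon)^s$ with $\nu,s\ge0$, then $N_k\lesssim_pm^{-\nu/2}(\log m)^s$.*

The two bounds match when the prior mass has a power–logarithm form.

**Theorem 3.2.** *Let $C^c$ have order $r$, and use prior (U), or prior (T) with rational $\alpha_0$. For $k<r$, we have $N_k\lesssim_pe^{-cm}$ for some $c>0$. For $k\ge r$, there are a rational $t_k\ge0$ and an integer $s_k\ge0$ such that $V_k(\epsilon)\asymp\epsilon^{2t_k}(\log1/\epsilon)^{s_k}$ and*

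$$\log p(R\mid\mathcal M_k)=\log p(R\mid C^c)-t_k\log m+s_k\log\log m+O_p(1). \tag{2}$$

*The posterior is consistent if and only if every $k\in\{r+1,\dots,k_{\max}\}$ has either $t_k>t_r$, or $t_k=t_r$ and $s_k<s_r$.*

No maximized likelihood appears in (2). What remains is to compare the prior masses of different models.

## 4 MODEL SELECTION UNDER THE TRIANGULAR PRIOR

This section allows every real $\alpha_0,\beta_0>0$. For $r\le k\le d$, define

$$\nu_k=\sum_{j=1}^{d-k}\Big\{\min(j,k)-\tfrac12\min(j,k-r)\Big\}.$$

**Theorem 4.1.** *Use prior (T), and let $C^c$ be any correlation matrix of order $r$. For $r<k\le k_{\max}$,*

$$\frac{p(\mathcal M_k\mid R)}{p(\mathcal M_r\mid R)}\ \lesssim_p\ m^{-(\nu_k-D_r)/2}.$$

*The posterior is consistent if $\nu_k>D_r$ for all these $k$. This holds whenever*

$$d\ge2(r+3)^2\qquad\text{and}\qquad k_{\max}\le d-2\sqrt{rd}. \tag{3}$$

The next theorem shows that both restrictions reflect real failures.

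**Theorem 4.2.** *Use prior (T), and suppose that one of the following holds.*

*(a) $k_{\max}\ge r+1$ and $2r\le d<(r-1)(r-1-2\alpha_0)-2$.*

*(b) Some $k$ with $r<k\le\min(k_{\max},d-r)$ satisfies $\alpha_0k+\binom{d-k+1}{2}<r(d-r)-\binom r2$.*

*Then $p(\mathcal M_r\mid R)\to0$ in probability at some $C^c$ of order $r$. This $C^c$ has an $r$-factor representation with positive noise variances and lower triangular loadings with positive diagonal.*

For fixed $\alpha_0$, part (a) gives failure at $d=(1-o(1))r^2$ as $r$ grows, while (3) asks for $d=(2+o(1))r^2$. For fixed $r>\alpha_0$ and growing $d$, part (b) gives failure with $d-k_{\max}$ as large as $(1-o(1))\sqrt{2(r-\alpha_0)d}$. Hence the first restriction in (3) has the right order, and so does the second when $r\ge2\alpha_0$.

Two cases with the default $\alpha_0=1$ illustrate the result.

- With $d=100$ and $k_{\max}=20$, a configuration used in [20], selection fails at a matrix of order $13$.
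- With $d=21$ and $k_{\max}=15$, selection fails at a matrix of order $2$.

Both satisfy the Ledermann bound $\binom{d-k_{\max}+1}{2}\ge d$ imposed in [20]. Assumptions (A1)–(A3) therefore cannot all hold at these matrices. The cause is that independent heavy-tailed entries put substantial mass near sparse unit vectors. A larger model may admit a representation made of such rows when the true model does not.

## 5 MODEL SELECTION UNDER AN UNCONSTRAINED PRIOR

Changing to prior (U) raises the guaranteed number of factors from order $\sqrt d$ to about $d/2$.

**Theorem 5.1.** *Use prior (U), and let $C^c$ be any correlation matrix of order $r$. For every $k>r$,*

$$t_k-t_r\ \ge\ \min\Big\{\frac{(d-r)(k-r)}4,\ \frac{d-2r-1}2\Big\}. \tag{4}$$

*If $d\ge2r+2$, the posterior is consistent for every $k_{\max}\in\{r,\dots,d\}$, and $1-p(\mathcal M_r\mid R)\lesssim_pm^{-\zeta}$ for every $\zeta<\min\{(d-r)/4,(d-2r-1)/2\}$.*

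The condition resembles the count $d\ge2r+1$ in the identification theory of Anderson and Rubin [1]. Their rank conditions on the loadings are not needed here. The fraction one half cannot be increased.

**Theorem 5.2.** *Use prior (U) with $k_{\max}\ge r+1$. Suppose that a positive integer $a$ satisfies*

$$r\le\binom{a+1}2\qquad\text{and}\qquad r+a+1\le d\le2r-a-1.$$

*Then some $C^c$ of order $r$ has $t_{r+1}\le t_r-(2r-a-d)/2$, so that $p(\mathcal M_r\mid R)\to0$ in probability. For all large $d$, there is such an example with $r\le(d+\sqrt d)/2+2$ and with $r+1$ within the Ledermann bound.*

For instance, $(d,r,a)=(20,13,5)$ gives a failure within that bound. The penalty can thus *decrease* when a factor is added, in contrast with the generic Gaussian formula of [5].

## 6 CONCLUSION

We replaced the likelihood assumptions of [20, Theorem 3.1] by explicit conditions on $d$, $r$ and $k_{\max}$ that cover every truth of order $r$. The choice of loading prior changes the range of this guarantee from order $\sqrt d$ factors to $d/2+O(\sqrt d)$ factors. This favors an unconstrained prior when the factors are to be counted and interpreted.

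Two gaps remain: a factor of two in the critical dimension under (T), and the $O(\sqrt d)$ term under (U). The counterexamples are specially structured, and we do not claim failure at generic matrices. All results concern the exact posterior, not the mixing of a sampler.

## 7 APPENDIX

Throughout, $\Lambda_B$ consists of the rows indexed by $B$, and $c_{Bj}=(c_{ij})_{i\in B}$. The coordinate vectors are $\mathbf e_h$, and $\mathbf 1$ is a vector of ones.

### 7.1 Proof for Lemma 3.1

Let $\mathrm P_C$ be the law of $R$ under $C$, and let $\mathrm P=\mathrm P_{C^c}$, with expectation $\mathrm E$. These laws have full support on a finite set.

*Lower bound.* We may assume $V_k(m^{-1/2})>0$. Let $\mathrm Q$ be the mixture of the laws $\mathrm P_{C(\Lambda)}$ under $\pi_k$ conditioned on $\mathcal S_k(m^{-1/2})$. The ranks are a function of the latent Gaussian sample. Hence, for $C$ near $C^c$,

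$$\mathrm{KL}(\mathrm P,\mathrm P_C)\le m\,\mathrm{KL}\big(\mathcal N(0,C^c),\mathcal N(0,C)\big)\le Km\|C-C^c\|^2.$$

By convexity, $\mathrm{KL}(\mathrm P,\mathrm Q)\le K$. Since $\mathrm E\{\log(\mathrm Q/\mathrm P)\}_+\le\mathrm E(\mathrm Q/\mathrm P)=1$, we get $\mathrm E\{\log(\mathrm P/\mathrm Q)\}_+\le K+1$. Thus $\mathrm P(R)/\mathrm Q(R)=O_p(1)$. The lower bound follows from $N_k\ge V_k(m^{-1/2})\,\mathrm Q(R)/\mathrm P(R)$.

*Upper bound.* Let $\hat\tau$ be the matrix of sample Kendall coefficients, a function of $R$. Its mean under $C$ has entries $\tau_{ij}(C)=\frac2\pi\arcsin C_{ij}$ [13], so

$$\|\tau(C)-\tau(C^c)\|\ge\tfrac2\pi\|C-C^c\|.$$

Hoeffding's inequality for U-statistics [10] gives $\mathrm P_C(|\hat\tau_{ij}-\tau_{ij}(C)|\ge x)\le2e^{-mx^2/6}$ for $m\ge2$.

Let $\Omega_M=\{\|\hat\tau-\tau(C^c)\|\le Mm^{-1/2}\}$. Then $\mathrm P(\Omega_M)\ge1-d^2e^{-M^2/6}$. Using $(u-v)_+^2\ge u^2/2-v^2$ for $u,v\ge0$, we also have

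$$\mathrm P_C(\Omega_M)\le2e^{M^2/6}e^{-m\|C-C^c\|^2/30}.$$

Now $\mathrm E[N_k1_{\Omega_M}]=\int\mathrm P_{C(\Lambda)}(\Omega_M)\,d\pi_k$. Markov's inequality, with $M$ arbitrarily large, proves (1).

Finally, with $\epsilon=m^{-1/2}$, the integral in (1) is at most

$$V_k(\epsilon)+\sum_{l\ge0}e^{-4^l/30}V_k(2^{l+1}\epsilon).$$

The assumed bound and $V_k\le1$ give $V_k(2^l\epsilon)\lesssim(2^l\epsilon)^\nu(\log1/\epsilon)^s$ uniformly in $l\ge0$. Summation proves the last assertion. □

### 7.2 Proof for Theorem 3.2

We first record two facts about (T). Let $F_j$ be the span of the first $n_j$ coordinate vectors of $\mathbb R^k$. The map $\lambda_j\mapsto\xi_j$ has Jacobian $\psi_j^{-(n_j+2)/2}$. The rows are therefore independent, with densities on their supports in $F_j$ proportional to

$$\psi_j^{\,n_j\alpha_0/2-1}\prod_{h\le n_j}(\beta_0\psi_j+\lambda_{jh}^2)^{-(\alpha_0+1)/2}. \tag{5}$$

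Next, fix $\lambda^*\in F_j$, with $j$th coordinate nonnegative if $j\le k$. Then

$$\pi_k(|\lambda_j-\lambda^*|\le\epsilon)\gtrsim\begin{cases}\epsilon^{n_j},&|\lambda^*|<1,\\ \epsilon^{\alpha_0},&\lambda^*=\mathbf e_h,\\ \epsilon^{2\alpha_0+1},&\lambda^*=(\mathbf e_h+\mathbf e_{h'})/\sqrt2,\ h\ne h'.\end{cases} \tag{6}$$

The first case follows from (5). For the second, require $\xi_{jh}\in[1/\epsilon,2/\epsilon]$ and all other free entries in $[0,1]$. For the third, change the requirement on $\xi_{jh'}$ to $|\xi_{jh'}-\xi_{jh}|\le1$. These events have probabilities of the stated orders and imply $|\lambda_j-\lambda^*|\le K\epsilon$.

By (O1) and an LQ decomposition, for each $k\ge r$ the matrix $C^c$ has lower triangular loadings with nonnegative diagonal and all $|\lambda_j|<1$. Hence

$$V_k(\epsilon)\gtrsim\epsilon^{D_k}\qquad\text{under (T), for }k\ge r. \tag{7}$$

Under (U), it is also clear that $V_k(\epsilon)>0$ for $k\ge r$.

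For $k<r$, compactness and (O2) show that $\mathcal S_k(\epsilon)$ is empty for small $\epsilon$. Lemma 3.1 gives $N_k\lesssim_pe^{-cm}$, whatever the prior.

For $k\ge r$ we use the following result ([4]; see [3, Theorem 1.3]). If a globally subanalytic function $f(\epsilon,x)$ is integrable in $x$ for every $\epsilon$, then $\int f(\epsilon,x)\,dx$ is a finite sum of products of globally subanalytic functions of $\epsilon$ and logarithms of positive such functions. By Puiseux expansion, a positive function of this form is asymptotic, as $\epsilon\downarrow0$, to a constant times a rational power of $\epsilon$ and a nonnegative integer power of $\log(1/\epsilon)$.

The family $\mathcal S_k(\epsilon)$ is semialgebraic. Under (U), $V_k$ is comparable to its volume. Under (T) with rational $\alpha_0$, the density (5) is semialgebraic. This proves the stated form of $V_k$, and Lemma 3.1 gives (2).

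The log posterior odds of $\mathcal M_k$ against $\mathcal M_r$ thus equal

$$-(t_k-t_r)\log m+(s_k-s_r)\log\log m+O_p(1).$$

They tend to $-\infty$ in probability exactly under the stated condition. □

### 7.3 Proof for Theorem 4.1

We begin with a lemma that does not involve the prior.

**Lemma 7.1.** *Let $C^c$ have order $r\le k$. There is $c>0$ such that, for small $\epsilon$, every $\Lambda\in\mathcal S_k(\epsilon)$ has*

*(i) a set $B$ of exactly $r$ rows with $\Lambda_B\Lambda_B^\top\succeq cI$;*

*(ii) a set $B$ of at least $r$ rows with $\Lambda_B\Lambda_B^\top\succeq cI$ and $\psi_j\ge c$ for all $j\notin B$.*

*Proof.* By compactness and (O2), the $r$th singular value of $\Lambda$ is at least some $c_0>0$. Also $C(\Lambda)\succeq2\mu I$ for a fixed $\mu>0$. Hence $H=\{j:\psi_j<\mu\}$ satisfies $\Lambda_H\Lambda_H^\top\succeq\mu I$.

Start from $B=\emptyset$ for (i), and from $B=H$ for (ii). While $|B|<r$, some row is at distance at least $c_0/\sqrt d$ from the span of the rows in $B$, and we add it. The Gram determinant stays bounded below and the eigenvalues are at most $d$. So the least eigenvalue is bounded below. □

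We now prove that, under (T),

$$V_k(\epsilon)\lesssim\epsilon^{\nu_k},\qquad r\le k\le d. \tag{8}$$

Almost surely $\Lambda$ has rank $k$. For $\Lambda\in\mathcal S_k(\epsilon)$, take $B$ from Lemma 7.1(ii). Following the maximal-volume idea [9], choose $A\supseteq B$ with $|A|=k$ to maximize $|\det\Lambda_A|$.

Write any other row as $\lambda_j=\Lambda_A^\top z$. Cramer's rule gives $|z_i|\le1$ for $i\in A\setminus B$. Then $|\Lambda_B^\top z_B|\le k+1$, and so $|z|\le K$.

There are finitely many pairs $(B,A)$. Fix one, and condition on a value of $\Lambda_A$ with $\Lambda_B\Lambda_B^\top\succeq cI$. Each row $j\notin A$ must lie in

$$T_j=\{\lambda\in F_j:\ 1-|\lambda|^2\ge c,\ \ \|\Lambda_A\lambda-c_{Aj}\|\le\epsilon,\ \ \lambda=\Lambda_A^\top z\text{ for some }|z|\le K\}.$$

This set depends only on $\Lambda_A$, and the density (5) is uniformly bounded on it.

Let $u=\Lambda_A^\top(z-z')$ be the difference of two points of $T_j$. Then

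$$|u|^2=(z-z')^\top\Lambda_Au\lesssim\epsilon.$$

If $u$ also lies in the row space $\mathcal E$ of $\Lambda_B$, then $\sqrt c\,|u|\le|\Lambda_Bu|\lesssim\epsilon$. Thus $T_j$ has diameter $O(\sqrt\epsilon)$, and its slices parallel to $F_j\cap\mathcal E$ have diameter $O(\epsilon)$. The codimension of $F_j\cap\mathcal E$ in $F_j$ is at most $\min(j,k-r)$. By Fubini's theorem,

$$\pi_k(\lambda_j\in T_j\mid\Lambda_A)\lesssim\epsilon^{\min(j,k)-\frac12\min(j,k-r)}.$$

The exponent is nondecreasing in $j$, and there are $d-k$ independent rows outside $A$. This proves (8). Together with (7) and Lemma 3.1, it gives the bound on the posterior odds. Models with $k<r$ were handled in Section 7.2.

It remains to check (3). Direct subtraction gives

$$\nu_{k+1}-\nu_k=\tfrac12(d-3k-2r-1)\quad\text{if }2k+1\le d,$$

and $\nu_{k+1}\le\nu_k$ otherwise. So $\nu_k$ is unimodal. With $q=\lceil2\sqrt{rd}\rceil$, it suffices to check $k=r+1$ and $k=d-q$.

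Since $\nu_r=D_r-r^2$, we have $\nu_{r+1}-D_r=(d-2r^2-5r-1)/2>0$. Next, (3) implies $d\ge16r+2$. Hence $2\sqrt{rd}\le(d-1)/2$ and $q\le d-q$. Therefore

$$\nu_{d-q}\ge\tfrac12\sum_{j\le q}j>rd\ge D_r.\qquad\square$$

### 7.4 A Construction with Two Competing Blocks

Two of the counterexamples take $C^c$ to be the correlation matrix of

$$\Gamma=\begin{pmatrix}\Gamma_1&0&b_1\\0&\Gamma_2&b_2\\b_1^\top&b_2^\top&\gamma\end{pmatrix}\oplus I.$$

In order, the variables form blocks $I_1$ and $I_2$, one *hub*, and any remaining *isolated* variables. Standardization multiplies each loading row by a constant, so we may compute on the scale of $\Gamma$.

A *representation* is a matrix $L=\Gamma-\Psi\succeq0$ with $\Psi\succeq0$ diagonal. Let $L_1,L_2$ be its diagonal blocks on $I_1,I_2$, and define

$$g_i(L_i)=\sup_v\,(2b_i^\top v-v^\top L_iv).$$

This equals $b_i^\top L_i^+b_i$ when $b_i$ is in the range of $L_i$, and is infinite otherwise. We use three facts.

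**(H1)** Every representation has $\operatorname{rank}L\ge\operatorname{rank}L_1+\operatorname{rank}L_2$ and $g_1+g_2\le\gamma$. For the second claim, evaluate the quadratic form of $L$ at $(v_1,v_2,-1,0)$.

**(H2)** Any blocks $L_i=\Gamma_i-\Psi_i\succeq0$, with $\Psi_i\succeq0$ diagonal and $g_1+g_2<\gamma$, extend to a representation of rank $\operatorname{rank}L_1+\operatorname{rank}L_2$. Set the hub's diagonal entry to $g_1+g_2$ and the isolated entries to zero. The hub and the isolated variables then have positive noise variances.

**(H3)** Suppose $\Gamma_i=\mathbf1\mathbf1^\top+I_n$ with $n\ge2$, and $b_i=\theta\mathbf1$ with $\theta>0$. Then

$$g_i(\mathbf1\mathbf1^\top)=\theta^2,\qquad g_i(\Gamma_i)=\theta^2n/(n+1).$$

For $L_i=\mathbf1\mathbf1^\top+\operatorname{diag}(\delta)\succeq0$, taking $v$ proportional to $\mathbf e_j$ gives $g_i\ge\theta^2/(1+\delta_j)$. Hence $g_i<\theta^2$ forces all $\delta_j>0$, and so $L_i\succ0$.

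In both uses, $\gamma$ is chosen so that either block can have low rank, but not both.

### 7.5 Proof for Theorem 4.2

**Part (a).** The hypothesis implies $r\ge5$. In Section 7.4, take

$$|I_1|=r-1,\quad |I_2|=r,\quad \Gamma_i=\mathbf1\mathbf1^\top+I,\quad b_i=\mathbf1,\quad 2-\tfrac1{r+1}<\gamma<2.$$

*The order is $r$.* Apply (H2) to $L_1=\Gamma_1-\eta I$, with small $\eta>0$, and $L_2=\mathbf1\mathbf1^\top$. This gives a representation of rank $r$ with $\Psi\succ0$.

Conversely, every representation has $g_1<1$ or $g_2<1$. If $g_2<1$, then $L_2\succ0$ and the rank is at least $r+1$. If $g_1<1$, then $L_1=\mathbf1\mathbf1^\top+\operatorname{diag}(\delta)$ with all $\delta_j>0$, and the rank is at least $r$. Equality forces $\operatorname{rank}L_2=1$, hence $L_2=\mathbf1\mathbf1^\top$. It also forces zero loadings on the isolated variables.

*Upper bound for $V_r$.* In every rank-$r$ representation, the leading $r\times r$ block of $L$ is positive definite. The triangular loadings therefore have positive diagonal. Moreover, the Cholesky factor of $L_1$ has all its lower triangular entries positive. Indeed, each successive Schur complement is a positive multiple of $\mathbf1\mathbf1^\top$ plus a positive diagonal matrix.

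As $\epsilon\downarrow0$, the triangular matrices in $\mathcal S_r(\epsilon)$ approach the compact set of these exact loadings. So for small $\epsilon$ they satisfy the following, uniformly:

- $\lambda_{jj}\ge c$ for $j\le r$;
- $\lambda_{jh}\ge c$ for $h\le j<r$;
- $\psi_j\ge c$ for every $j\ge r$ other than the hub.

Condition on the rows in order. For $j\le r$, the earlier rows confine the first $j-1$ coordinates of row $j$ to a box of side $K\epsilon$. For $j<r$, the density (5) is at most $K\psi_j^{j\alpha_0/2-1}$ on the region above. Its integral over $\lambda_{jj}\ge c$ is uniformly bounded, by the substitution $\lambda_{jj}\mapsto\psi_j$. For $j=r$ the density is bounded. Thus row $j\le r$ contributes $O(\epsilon^{j-1})$.

Each later row other than the hub lies in a box of side $K\epsilon$ with bounded density, and contributes $O(\epsilon^r)$. Bounding the hub's contribution by one,

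$$V_r(\epsilon)\lesssim\epsilon^{\binom r2+r(d-r-1)}. \tag{9}$$

*Lower bound for $V_{r+1}$.* On the scale of $\Gamma$, choose rows in $\mathbb R^{r+1}$ as follows:

- all rows of $I_1$ equal $\mathbf e_1$;
- the first $r-1$ rows of $I_2$ are $\mathbf e_2+\mathbf e_h$, for $h=3,\dots,r+1$;
- the last row of $I_2$ is $(1-v)\mathbf e_2+v\sum_{h\ge3}\mathbf e_h$, where $v>0$ makes its squared norm $1+\delta$, with $\delta<1$ close to one;
- the isolated rows are zero.

Then $L_1=\mathbf1\mathbf1^\top$ and $L_2=\mathbf1\mathbf1^\top+\operatorname{diag}(1,\dots,1,\delta)$. Let the hub row be the vector whose inner product with every row of $I_1\cup I_2$ is one. Its squared norm is $g_1+g_2$, which is close to $2-1/(r+1)$ and so below $\gamma$.

This loading matrix is triangular with nonnegative diagonal, and it matches all off-diagonal entries of $\Gamma$. After standardization, $r-1$ rows fall under the third case of (6), and the others under the first. Hence

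$$V_{r+1}(\epsilon)\gtrsim\epsilon^{\binom r2+(r-1)(2\alpha_0+1)+(r+1)(d-2r+2)}.$$

This exponent minus the one in (9) equals $d-(r-1)(r-1-2\alpha_0)+2$, which is negative. By Lemma 3.1, $N_r/N_{r+1}\to0$ in probability.

**Part (b).** Put $q=d-k\ge r$. Let $c_{j,q+j}=c_{q+j,j}=1/2$ for $j\le r$, and let all other off-diagonal entries vanish. Taking $\lambda_j=\lambda_{q+j}=\mathbf e_j/\sqrt2$ for $j\le r$, and the other rows zero, gives (O1) with positive diagonal. The off-diagonal block $I_r/2$ gives (O2).

In the $k$-factor model, consider the rows

$$\lambda_j=\mathbf e_j/2\ \ (j\le r),\qquad\lambda_j=0\ \ (r<j\le q),\qquad\lambda_{q+h}=\mathbf e_h\ \ (h\le k).$$

They match the off-diagonal entries of $C^c$, so (6) gives $V_k(\epsilon)\gtrsim\epsilon^{\alpha_0k+\binom{q+1}2}$. On the other hand, (8) gives $V_r(\epsilon)\lesssim\epsilon^{r(d-r)-\binom r2}$. By the hypothesis and Lemma 3.1, $N_r/N_k\to0$ in probability. □

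### 7.6 Proof for Theorem 5.1

Under (U), we may replace prior mass by Lebesgue volume. We use a Gram-matrix version of the LQ coordinates in [5].

*Coordinates.* Fix a set $B$ of $h\le k$ rows, and suppose $G=\Lambda_B\Lambda_B^\top\succ0$. For $j\notin B$, put $y_j=\Lambda_B\lambda_j$. Let $w_j\in\mathbb R^{k-h}$ be the component of $\lambda_j$ orthogonal to the rows in $B$, in an orthonormal basis depending measurably on $\Lambda_B$. Then

$$\lambda_i^\top\lambda_j=y_i^\top G^{-1}y_j+w_i^\top w_j,\qquad i,j\notin B. \tag{10}$$

Lebesgue measure on $\Lambda_B$ induces a density proportional to $(\det G)^{(k-h-1)/2}$ on $G$; this is the Wishart Jacobian [15]. Each other row contributes $(\det G)^{-1/2}$. So volume is comparable to $dG\,dy\,dw$ wherever $G$ and $G^{-1}$ are bounded. The $y_j$ and the off-diagonal entries of $G$ make up $D_h-h$ coordinates.

For $x\in[0,1]^B$, let $G(x)$ have diagonal $x$ and off-diagonal entries $c_{ij}$. For $i,j\notin B$, put

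$$\rho_{ij}(x)=c_{ij}-c_{Bi}^\top G(x)^{-1}c_{Bj}.$$

For a fixed small $c>0$, define

$$X_B(\omega)=\{x:\ G(x)\succeq\tfrac c2I,\ \ |\rho_{ij}(x)|\le\omega\ (i\ne j),\ \ \rho_{jj}(x)\ge-\omega\}.$$

*A lower bound.* If $|B|=k$ and $\omega$ is small, then

$$V_k(K\omega)\gtrsim\omega^{D_k-k}\operatorname{vol}X_B(\omega). \tag{11}$$

To see this, take $\operatorname{diag}G\in X_B(\omega)$, and let the other $D_k-k$ coordinates vary within $\omega$ of the corresponding entries of $C^c$. By (10), the resulting loadings have off-diagonal errors at most $K_1\omega$ and $|\lambda_j|^2\le1+K_1\omega$. Multiplication by $(1+2K_1\omega)^{-1/2}$ maps them into $\mathcal S_k(K\omega)$ and changes volume by a bounded factor.

Apply (11) with $k=r$ and with $B$ a set of independent rows in a representation from (O1). Its diagonal $x^c$ lies in $(0,1)^B$ and satisfies $\rho_{ij}(x^c)=0$ for $i\ne j$ and $\rho_{jj}(x^c)>0$. Thus $X_B(\omega)$ contains a ball of radius proportional to $\omega$, and

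$$2t_r\le D_r. \tag{12}$$

*The overfitted model.* Let $k>r$, and put $q=d-r$ and $s=k-r$. By Lemma 7.1(i), it suffices to bound the part of $\mathcal S_k(\epsilon)$ where $G\succeq cI$ for a fixed $B$ of size $r$. There, $D_r-r$ coordinates lie in intervals of length $2\epsilon$. With $x=\operatorname{diag}G$, equation (10) gives

$$|w_i^\top w_j-\rho_{ij}(x)|\le K\epsilon\quad(i\ne j),\qquad\rho_{jj}(x)\ge-K\epsilon. \tag{13}$$

Let $\omega$ be the least number $2^l\epsilon$, $l\ge0$, that is at least $\max_j|w_j|^2$. Then $\epsilon\le\omega\le2$, and (13) gives $x\in X_B(K\omega)$.

For fixed $x$ and $\omega$, the admissible $(w_j)$ have volume at most

$$K\,\omega^{qs/2}(\epsilon/\omega)^{q-1}. \tag{14}$$

For $\omega=\epsilon$ this holds because all $|w_j|\le\sqrt\omega$. Otherwise some $w_i$ has $|w_i|^2>\omega/2$. Given that vector, (13) confines each of the other $q-1$ vectors to a slab of width $K\epsilon/\sqrt\omega$ inside a ball of radius $\sqrt\omega$. This proves (14).

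The set $X_B$ does not depend on $k$. So (11), applied to the *true* model, and Theorem 3.2 give

$$\operatorname{vol}X_B(K\omega)\lesssim\omega^{2t_r-D_r+r}(\log1/\epsilon)^{s_r}.$$

For $\omega$ bounded away from zero this holds trivially, since $X_B\subseteq[0,1]^B$. Combining the estimates,

$$V_k(\epsilon)\lesssim(\log1/\epsilon)^{s_r}\sum_\omega\omega^{2t_r+qs/2}(\epsilon/\omega)^{D_r+d-2r-1}.$$

There are $O(\log1/\epsilon)$ terms. The summand is a power of $\omega$, so it is largest at an end of the range. Consequently

$$2t_k\ge\min\{2t_r+qs/2,\ D_r+d-2r-1\}.$$

With (12), this proves (4). The remaining assertions follow from Theorem 3.2. □

### 7.7 Proof for Theorem 5.2

The hypotheses imply $r>a\ge2$.

*A rigid block.* Choose $U\in\mathbb R^{r\times a}$, with rows $u_j$, such that the matrices $u_ju_j^\top$ are linearly independent and any $a$ rows are linearly independent. Both are nonempty Zariski-open conditions, because rank-one matrices span the symmetric matrices and $r\le\binom{a+1}2$. Both survive right multiplication by an invertible matrix, so we may assume $U^\top U=I$.

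Let $\Pi=I-UU^\top$, which has rank $r-a$. Every row of $U$ is a combination of the others. Hence $\ker U^\top$ lies in no coordinate hyperplane, and it contains a unit vector $b_1$ with no zero entry.

There is $\delta_0>0$ with the following property.

**(R)** If $|\delta|\le\delta_0$ and $\Pi+\operatorname{diag}(\delta)$ is within $\epsilon\in[0,\delta_0]$ of a symmetric matrix of rank at most $r-a$, then $|\delta|\le K\epsilon$.

To prove this, consider symmetric matrices near $\Pi$, and take the Schur complement of their block on the range of $\Pi$. This map is Lipschitz and vanishes on matrices of rank at most $r-a$. At $\Pi+\operatorname{diag}(\delta)$ it equals $\sum_j\delta_ju_ju_j^\top+O(|\delta|^2)$. By linear independence, its norm is at least $c|\delta|$ for small $\delta$.

Suppose $\Pi+\operatorname{diag}(\delta)\succeq0$ and all $\delta_j\le\eta$. Compressing by $U$ and taking the trace gives $\sum_j\delta_j|u_j|^2\ge0$. Hence $|\delta|\le K\eta$, with $K$ depending only on $U$. Fix $\eta>0$ so that $K\eta\le\delta_0$, and set $\Gamma_1=\Pi+\eta I$. By (R), every representation will have $\operatorname{rank}L_1\ge r-a$, with equality only if $L_1=\Pi$.

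We have $g_1(\Pi)=1$ and $g_1(\Gamma_1)=1/(1+\eta)$. Taking $v=b_1/(1+\eta)$ in the definition of $g_1$ gives

$$g_1(\Gamma_1-\Psi_1)\ge\frac1{1+\eta}+\frac{b_1^\top\Psi_1b_1}{(1+\eta)^2}.$$

Fix $0<\kappa<\eta\min_jb_{1j}^2/(1+\eta)^2$. Then

$$g_1(L_1)\le\frac1{1+\eta}+\kappa\quad\Longrightarrow\quad\Psi_1\prec\eta I\quad\Longrightarrow\quad L_1\succ0. \tag{15}$$

*The correlation matrix.* Complete the construction of Section 7.4 with $d-r-a-1$ isolated variables and

$$\Gamma_2=\mathbf1\mathbf1^\top+I_a,\qquad b_2=\sqrt{a+1}\,\mathbf1,\qquad\gamma=a+1+\frac1{1+\eta}+\kappa.$$

If $L_2$ is singular, then $g_2\ge a+1$ by (H3). By (H1) and (15), $L_1\succ0$, so the rank is at least $r+1$. If $L_2$ is nonsingular, the rank is at least $r$, and equality requires $L_1=\Pi$.

Take $L_1=\Pi$ and $L_2=\Gamma_2-\eta'I$ with small $\eta'>0$. Then $g_1+g_2$ is close to $1+a<\gamma$. By (H2), rank $r$ is attained with $\Psi\succ0$. Thus $C^c$ has order $r$.

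*Upper bound for $V_r$.* Choose $I_1'\subset I_1$ of size $r-a$ on which $\Pi$ has a positive definite principal submatrix, and put $B=I_1'\cup I_2$. Every rank-$r$ representation has $L_{BB}\succ0$ and $L_1=\Pi$.

By compactness, for small $\epsilon$, every $\Lambda\in\mathcal S_r(\epsilon)$ has $\Lambda_B\Lambda_B^\top\succeq cI$. On the scale of $\Gamma$, the vector $\delta=(|\lambda_j|^2-\Pi_{jj})_{j\in I_1}$ also satisfies $|\delta|\le\delta_0$.

Since $\Lambda_{I_1}\Lambda_{I_2}^\top=O(\epsilon)$, the rows in $I_1$ lie within $K\epsilon$ of the orthogonal complement of the rows in $I_2$. That complement has dimension $r-a$. Hence $\Pi+\operatorname{diag}(\delta)$ is within $K\epsilon$ of a symmetric matrix of rank at most $r-a$, and (R) gives $|\delta|\lesssim\epsilon$.

In the coordinates of Section 7.6, this confines $r-a$ diagonal entries of $G$ to intervals of length $O(\epsilon)$, in addition to the usual $D_r-r$ coordinates. Therefore

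$$V_r(\epsilon)\lesssim\epsilon^{D_r-a}. \tag{16}$$

*Lower bound for $V_{r+1}$.* Take $L_2=\mathbf1\mathbf1^\top$ and $L_1=\Gamma_1-\Psi_1$, with any sufficiently small positive diagonal $\Psi_1$. Then $g_1+g_2<\gamma$, so (H2) gives an $r$-parameter family of representations of rank $r+1$ with $\Psi\succ0$.

Let $B$ consist of $I_1$ and one index of $I_2$. Along this family, $\rho_{ij}=0$ for $i\ne j$ and $\rho_{jj}>0$. Since $\rho$ is locally Lipschitz, $X_B(\omega)$ contains the product of a fixed $r$-dimensional box and an interval of length proportional to $\omega$. By (11),

$$V_{r+1}(\epsilon)\gtrsim\epsilon^{D_{r+1}-r}=\epsilon^{D_r+d-2r}.$$

Comparison with (16) gives $2(t_r-t_{r+1})\ge2r-a-d\ge1$. Theorem 3.2 then gives $p(\mathcal M_r\mid R)\to0$.

Finally, take $a=\lceil\sqrt d\rceil+1$ and $r=\lceil(d+a+1)/2\rceil$. Then $d\le2r-a-1$ and $2r\le d+a+2\le a(a+1)$, and $r\le(d+\sqrt d)/2+2$. For large $d$, we also have $r+a+1\le d$ and $\binom{d-r}2\ge d$. The last inequality is the Ledermann bound for $r+1$ factors. □
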